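# Dimension Thresholds for Estimating Heterogeneous Restricted Mean Survival Time Under a Dense Cox Censoring Model

Claude

*Autonomous unpublished manuscript*

Forest estimates of the heterogeneous restricted mean survival time (hRMST) can avoid a model for survival by using weights from a Cox model for censoring. We determine how many covariates $p$ this censoring model can contain with $n$ subjects. The target is a Lipschitz hRMST given a fixed number of features. We assume a correct Cox model with bounded linear predictor, positivity, and sub-Gaussian covariates of norm $O(\sqrt p)$ with covariance bounded below. We assume no sparsity, no survival model and no knowledge of the covariate distribution. Uniformly consistent estimation is then possible if and only if $p\le n^{1+o(1)}$, so the covariates may outnumber the subjects. Polynomial accuracy ends much earlier. For $p\le cn/\log n$, new censoring weights with exponentially small bias attain the rate of uncensored data. For $p=o(n/\log n)$, they give valid confidence intervals from undersmoothed forests grown on a separate sample. The bound $n/\log n$ is optimal up to a power of $\log\log n$. In particular, no estimator has a polynomial rate when $p/n$ tends to a positive constant, however small.

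**Keywords:** censoring weights, estimating equation, high dimensional data, minimax lower bound, regression forest

## 1. INTRODUCTION

Given a survival time $T$, a horizon $L$ and patient features $V$, the hRMST is

$$\mu^L(v)=E[T\wedge L\mid V=v].$$

It is measured in units of time and keeps its meaning when hazards are not proportional. It can be regressed directly on the features once each uncensored subject is weighted by the inverse probability of remaining uncensored (Tian et al., 2014; Wang and Schaubel, 2018). Liu and Li (2021) combined such weights with generalized random forests (Athey et al., 2019) and stated a central limit theorem in fixed dimension. Their survival distribution is nonparametric, and their censoring distribution follows a Cox model. Some restriction on one of the two is unavoidable (Robins and Ritov, 1997). Doubly robust forests instead require convergence rates for estimates of both (Cui et al., 2023).

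The intended applications are high dimensional. The cancer data of Liu and Li (2021) contain 407 patients and 195 protein measurements, and five features were kept as predictors. A few features may be enough for the prediction one wants to report. They need not be enough to make censoring independent of survival. We therefore let $V$ have a fixed dimension $d$ and let censoring depend on all $p$ covariates $X$. The question is how large $p$ may be.

The closest work concerns logistic propensity scores. Su et al. (2023) showed that plug-in weighting loses root-$n$ consistency beyond $p\asymp n^{1/2}$. They reached $n^{2/3}$, up to logarithms, by bias correction and asked for the optimal threshold. Lin et al. (2024) obtained the same range for jackknifed Z-estimators. Higher-order corrections (Robins et al., 2008; Koltchinskii and Li, 2023) go further for smooth functionals. Chang and Kuchibhotla (2026) reached $p\log^2n=o(n)$ for precision matrices and linear projections.

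For larger $p$, Wang and Shah (2020) assume sparsity. Results for dense models with $p\asymp n$ use parametric outcome models and Gaussian or similarly structured covariates (Yadlowsky, 2022; Celentano and Wainwright, 2023; Chen et al., 2024). Kong and Valiant (2018) showed that the explained variance in linear regression can be estimated with $n=o(p)$.

Under Assumptions 1–4 below, we prove the following about the minimax error for $\mu^L(v)$.

| Number of covariates | Minimax error |
|---|---|
| $p\le cn/\log n$ | $O(n^{-1/(2+d)})$, as without censoring |
| $n/(\log n)^{1-a}\le p\le n^{1+o(1)}$, for any fixed $a>0$ | tends to zero, more slowly than every power of $n$ |
| $p\ge n^{1+a}$, for any fixed $a>0$ | bounded away from zero |

The case $d=0$ is the marginal restricted mean. We know of no earlier result locating either threshold for censored data.

Section 2 constructs the weights and the forest estimator, and section 3 gives their sampling properties. Section 4 treats $p>n$, section 5 gives the lower bound, and section 6 discusses the limits of the results. All proofs are in the Supplementary Material.

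## 2. CENSORING WEIGHTS AND FORESTS FOR THE hRMST

Let $(X_i,T_i,C_i)$, $i\le n$, be i.i.d., where $X_i\in\mathbb R^p$ and $C_i$ is the censoring time. The first $d$ coordinates of $X_i$ form $V_i$. Put

$$Y_i=T_i\wedge L,\qquad Z_i=Y_i\wedge C_i,\qquad \delta_i=1\{Y_i\le C_i\},\qquad \tilde X_i=X_i-EX.$$

We observe $O_i=(X_i,Z_i,\delta_i)$. Fix $v\in[0,1]^d$ and a constant $M\ge12$, which bounds the quantities in the assumptions. The letters $c$ and $K$ denote positive constants that depend only on $(M,d,L)$ unless stated otherwise. They may change between lines. The Euclidean norm is $|\cdot|$, and $\pi(z)=1/(1+e^{-z})$.

### 2.1. A Complex Estimating Equation for the Weights

Call a pair of subjects *informative* if one of them is censored while the other is still under observation. Suppose censoring follows a Cox model with coefficient $\beta$. Given the covariates and survival times of both subjects,

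$$P(\text{subject 1 is censored first}\mid\text{informative})=\pi\{(X_1-X_2)^\top\beta\}.\tag{1}$$

This holds because the ratio of their censoring hazards is constant in time (Holt and Prentice, 1974).

For disjoint informative pairs $j=1,\dots,m$, let $D_j$ be the covariate difference, and let $A_j$ indicate that the first subject was censored first. Put $\Gamma=\sum_jD_jD_j^\top$. Draw a standard complex Gaussian vector $\zeta\in\mathbb C^p$, with density proportional to $e^{-|\zeta|^2}$. Define

$$\lambda_j=D_j^\top\Gamma^{-1/2}\bar\zeta,\qquad \ell(\lambda,r)=-\frac{\log(1-\lambda r)}{\lambda}=r+\frac{\lambda r^2}{2}+\cdots.$$

We replace the logistic score equation by

$$\sum_{j=1}^mD_j\,\ell\{\lambda_j,\ \pi(D_j^\top\theta)-A_j\}=\Gamma^{1/2}\zeta.\tag{2}$$

We solve (2) when $\max_j|\lambda_j|\le\rho$, over the convex set

$$\{\theta\in\mathbb C^p:\ |\operatorname{Re}D_j^\top\theta|\le2M+1,\ |\operatorname{Im}D_j^\top\theta|\le\rho\text{ for all }j\}.$$

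Here $\rho=\rho(M)$ is small. On this set, the derivative of each $\ell$ with respect to $D_j^\top\theta$ has real part at least $c$. The left side of (2) is therefore strongly monotone, and there is at most one solution $\hat\theta$.

Imaginary noise is a known way to remove bias from Gaussian measurement error (Novick and Stefanski, 2002), and the logarithm in $\ell$ is that of empirical likelihood (Owen, 1988). The purpose of their combination in (2) is that, for analytic $f$, the average $E_\zeta f(\hat\theta)$ is almost affine in each $A_j$ separately. Its expectation can then be found by replacing each $A_j$ by its mean.

To handle the baseline hazard, take a set $I$ of other subjects. For $i\in I$, let $\mathcal R_i(t)=\{k\in I\setminus\{i\}:Z_k\ge t\}$ and

$$B_i(t;\theta)=\prod_j\left[1+\Big\{\sum_{k\in\mathcal R_i(Z_j)}e^{(X_k-X_i)^\top\theta}\Big\}^{-1}\right].\tag{3}$$

The product is over $j\in I\setminus\{i\}$ with $\delta_j=0$, $Z_j<t$ and $|\mathcal R_i(Z_j)|\ge r_0n$, where $r_0=\exp(-Me^M)/(8M)$.

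**Algorithm 1: Censoring weights**

1. Split the subjects by index into halves $I_1$ and $I_2$, and pair the subjects of $I_1$ by index.
2. Draw $\zeta$ and solve (2) using the informative pairs.
3. With $I=I_2$, set $\hat w_i=\delta_i\operatorname{Re}B_i(Z_i;\hat\theta)$ for $i\in I_2$. Truncate it to $[-K_0,K_0]$, where $K_0=K_0(M)$ is large. If any quantity is undefined, set $\hat w_i=\delta_i$.
4. Exchange the halves and repeat with a new $\zeta$.

### 2.2. Forest Estimator

Let $\alpha_i=\alpha_i(v)\ge0$ sum to one. We require these weights to depend only on $V_1,\dots,V_n$ and on randomness independent of the sample. The weights of a forest on $V$ have this property when its trees are grown, by any splitting rule, on a separate sample.

Divide the subjects at random into $G$ groups whose sizes differ by at most one. Run Algorithm 1 independently within each group, with the group size in place of $n$. The solution of $\sum_i\alpha_i\hat w_i(Z_i-\mu)=0$ is

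$$\hat\mu^L(v)=\frac{\sum_i\alpha_i\hat w_iZ_i}{\sum_i\alpha_i\hat w_i}.\tag{4}$$

We truncate it to $[0,L]$, and set it to zero if the denominator vanishes.

## 3. ASYMPTOTIC DISTRIBUTION OF $\hat\mu^L(v)$

### 3.1. Assumptions and Moments of the Weights

**Assumption 1.** *$C$ and $T$ are independent given $X$, and*

$$P(C>t\mid X)=\exp\{-\Lambda_0(t)e^{\tilde X^\top\beta}\},\qquad 0\le t\le L.$$

*Here $\Lambda_0$ is continuous, $\Lambda_0(0)=0$ and $M^{-1}\le\Lambda_0(L)\le M$. Almost surely, $|\tilde X^\top\beta|\le M$ and $P(T\ge L\mid X)\ge M^{-1}$.*

**Assumption 2.** *$\Sigma=\operatorname{Cov}(X)\succeq M^{-1}I$, and $|\tilde X|^2\le Mp$ almost surely.*

**Assumption 3.** *$V$ has a density on $[0,1]^d$ between $M^{-1}$ and $M$, and $\mu^L$ is $M$-Lipschitz.*

**Assumption 4.** *$E\exp(u^\top\tilde X)\le\exp(M|u|^2)$ for all $u\in\mathbb R^p$.*

The norm bound in Assumption 2 holds when the coordinates are bounded. Assumption 4 is not needed until section 4. Survival may depend on the covariates outside $V$ in any measurable way compatible with Assumption 1.

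**Theorem 1.** *Under Assumptions 1 and 2 there is $c_0>0$ such that the following holds for $p\le c_0n/\log n$. Let $\hat w_i$ come from Algorithm 1, let $\mathcal S=(X_i,T_i)_{i\le n}$, and put $\Delta(a)=\sum_ia_i(\hat w_i-1)$. There is a function $\xi\ge0$ of $\mathcal S$, with $E\xi\le Ke^{-cn/p}$, such that for every $a\in\mathbb R^n$,*

$$|E\{\Delta(a)\mid\mathcal S\}|\le\xi|a|,\qquad E\{\Delta(a)^4\mid\mathcal S\}\le(K+\xi)|a|^4.$$

These bounds are conditional on all the survival times, which is why no survival model is needed.

### 3.2. Variance Estimation and Asymptotic Normality

Put $b_n=\sum_i\alpha_i|V_i-v|$ and $s_n^2=\sum_i\alpha_i^2$. These control the bias and variance of the same forest with uncensored data. We estimate the variance from the independent groups, in the spirit of Ibragimov and Müller (2010):

$$\hat\sigma_n^2=\sum_{g=1}^G\Big[\sum_{i\in\text{group }g}\alpha_i\hat w_i\{Z_i-\hat\mu^L(v)\}\Big]^2.$$

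**Theorem 2.** *Let Assumptions 1–3 hold, and let $c_1>0$ be sufficiently small.*

*(a) If $G=1$ and $p\le c_1n/\log n$, then $E\{\hat\mu^L(v)-\mu^L(v)\}^2\le K\,E(b_n^2+s_n^2)$.*

*(b) Consider any sequence of such distributions with $\operatorname{Var}(Y\mid V)\ge M^{-1}$. Suppose that $G\to\infty$ and $Gp\le c_1n/\log n$, and that $b_n/s_n\to0$ and $\max_i\alpha_i/s_n\to0$ in probability. Then*

$$\frac{\hat\mu^L(v)-\mu^L(v)}{\hat\sigma_n}\to_dN(0,1),\qquad P(cs_n\le\hat\sigma_n\le Ks_n)\to1.$$

A suitable $G$ exists whenever $p=o(n/\log n)$.

For example, give equal weights to the subjects in a cubic leaf of side $b$ containing $v$, or to all subjects if the leaf is empty. Then $E(b_n^2+s_n^2)\le K\{b^2+(nb^d)^{-1}\}$. Part (a) gives the rate $n^{-1/(2+d)}$, which is optimal even without censoring (Stone, 1980). The conditions on the weights in part (b) hold if $nb^d\to\infty$ and $nb^{d+2}\to0$.

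## 4. ESTIMATION WITH MORE COVARIATES THAN SUBJECTS

When $p>n$, the matrix $\Gamma$ is singular and Algorithm 1 is of no use. We then estimate the weighted mean without estimating the individual weights accurately.

We first approximate the hRMST by a polynomial in the data distribution. Its terms are indexed by trees, with a subject at each node and an inner product of covariates on some of the edges. Each term has an unbiased estimator whose variance is a polynomial in $p/n$, divided by $n$. Kong and Valiant (2018) used paths in this way for linear regression. Branching trees accommodate the nonlinear weights and the unknown baseline hazard.

Let $\mathcal P_p$ be the class of distributions satisfying Assumptions 1–4, and define

$$R(n,p)=\inf_{\hat\mu}\sup_{P\in\mathcal P_p}E|\hat\mu-\mu^L(v)|,$$

where estimators may be randomized.

**Theorem 3.** *For every $\epsilon>0$ there is $K_\epsilon<\infty$, depending only on $(\epsilon,M,d,L)$, such that for all $n$ and $p$,*

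$$R(n,p)\le\epsilon+K_\epsilon\,n^{-1/2}(1+p/n)^{K_\epsilon}.$$

## 5. LOWER BOUND AND THE TWO THRESHOLDS

**Theorem 4.** *There is $K_1$ such that the following holds for all large $n$ and all $p\ge K_1n/\log n$. With*

$$J=\left\lceil\frac{12\log n}{\log(p\log n/n)}\right\rceil,$$

*we have $R(n,p)\ge\{K\log(J+2)\}^{-J}$.*

The proof uses a known baseline hazard, uniform $V$, and other covariates that are Gaussian conditioned on a convex set. Rare categories, heavy tails and ill-conditioning play no part.

The obstacle is the form $\exp(e^u)$ of a Cox censoring weight. Polynomials of degree below $J$ cannot approximate it on $[-1,1]$ to better than $\{K\log(J+2)\}^{-J}$. The logistic weight $1+e^{-u}$ has factorially small approximation error. For that weight, the same construction gives only a polynomially small bound when $p\asymp n$.

**Corollary 1.** *Let $p=p_n>d$.*

*(a) $R(n,p)\to0$ if and only if $\limsup\log p/\log n\le1$.*

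*(b) If $p\le c_1n/\log n$, then $R(n,p)\le Kn^{-1/(2+d)}$.*

*(c) If $p\ge n(\log\log n)^A/\log n$ for a fixed $A>0$, then $R(n,p)\ge n^{-12/A-o(1)}$. In particular, $R(n,p)=n^{-o(1)}$ if $p\ge n/(\log n)^{1-a}$ for a fixed $a>0$.*

*Proof.* Theorem 3 gives sufficiency in (a). If $p\ge n^{1+a}$ along a subsequence, then $J\le12/a+1$ there, and Theorem 4 gives necessity. Part (b) follows from Theorem 2(a). In (c), $J\le1+12\log n/(A\log\log\log n)$, and $\log\{K\log(J+2)\}\le\log\log\log n+O(1)$. Multiplying these bounds gives the first claim. Letting $A\to\infty$ gives the second. ∎

## 6. DISCUSSION

A dense Cox censoring model supports inference at the uncensored rate for almost $n/\log n$ covariates, and consistent estimation for $n^{1+o(1)}$. If the number of covariates is a fixed fraction of the sample size, the hRMST can still be learned, but more slowly than any power of $n$. Polynomial accuracy in that setting needs a further restriction, such as sparsity or a survival model.

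The results have several limits. The first threshold is located only up to a power of $\log\log n$, and the exact rate between the thresholds is not determined. The forest uses a fixed number of features and a separate sample, which is stronger than the tree-by-tree honesty of Liu and Li (2021). The estimators depend on $M$, their constants are not optimized, and we have not studied them numerically.

## SUPPLEMENTARY MATERIAL

We use three standard inequalities.

- **Gaussian concentration.** A real 1-Lipschitz function $g$ satisfies $P(|g(\zeta)-Eg(\zeta)|>t)\le2e^{-t^2}$.
- **Efron–Stein moment inequality** (Boucheron et al., 2005). Let $W$ be a function of independent variables, and let $W^{(j)}$ be its value after redrawing the $j$th. Then $\|W-EW\|_4\le K\|\{\sum_j|W-W^{(j)}|^2\}^{1/2}\|_4$.
- **Matrix Chernoff inequality** (Tropp, 2012). Let $H$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $b$. Let $EH$ have extreme eigenvalues $e_-$ and $e_+$. Then $H\succeq e_-I/2$ except with probability at most $pe^{-e_-/(8b)}$, and $H\preceq2e_+I$ except with probability at most $pe^{-e_+/(3b)}$.

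### S1. The Complex Estimating Equation

Let $x_1,\dots,x_N\in\mathbb R^p$ be fixed, with $m\le N\le n$, and suppose that

$$\sum_{j\le m}x_jx_j^\top=I,\qquad\sum_{i\le N}x_ix_i^\top\preceq KI,\qquad\max_i|x_i|^2\le h\le\frac{h_0}{\log n}.\tag{5}$$

Let $A_j$, $j\le m$, be independent Bernoulli variables with means $\pi_j=\pi(\eta_j)$, where $\eta_j=x_j^\top\beta$ and $|\eta_j|\le2M$. Write $\boldsymbol\pi=(\pi_j)$. Let $\hat\theta$ solve (2) with $D_j=x_j$.

A *test function* is a smooth $f:\mathbb C^p\to\mathbb C$ that is $K$-Lipschitz, has second derivatives bounded by $n^K$, and is holomorphic on

$$\mathcal U=\{\tau:\max_{i\le N}|x_i^\top\tau|<\rho\}.$$

We write $\varepsilon$ for any bound of the form $Ke^{-c/h}$. For small $h_0$, such a bound absorbs fixed powers of $n$ and $1/h$.

**Proposition 1.** *If $\rho$ and then $h_0$ are small enough, there is a random vector $\tau$ such that, for every test function $f$,*

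$$P(\tau\in\mathcal U,\ \hat\theta=\beta+\tau)\ge1-\varepsilon,\qquad|Ef(\tau)-f(0)|\le\varepsilon,\qquad E|f(\tau)-f(0)|^4\le K.$$

*Proof.* **Step 1: a globally defined solution.** Choose a smooth odd $q:\mathbb R\to[-2\rho,2\rho]$ with bounded derivatives, $0\le q'\le1$, and $q(a)=a$ for $|a|\le\rho$. Put $Q(a+\mathrm ib)=q(a)+\mathrm iq(b)$. For $s\in[0,1]$ and $y\in[0,1]^m$, define

$$e_j(s,u)=u\int_0^1\pi'(\eta_j+tsu)\,dt,\qquad r_j=e_j(s,Qu_j)+\pi_j-y_j,$$

where $u_i=x_i^\top\tau$. With $\lambda_j=x_j^\top\bar\zeta$, consider the equation

$$\sum_{j\le m}x_j\{\ell(Q\lambda_j,r_j)+u_j-Qu_j\}=\zeta.\tag{6}$$

The real Jacobian of the braces with respect to $u_j$ is $\pi'(\eta_j)Q'+I-Q'+O(\rho)$, where $Q'$ is diagonal with entries in $[0,1]$. Its symmetric part is at least $cI$ for small $\rho$. Thus the left side of (6) is strongly monotone in $\tau$. It has a unique smooth solution $\tau(\zeta,s,y)$, and its inverse Jacobian has norm at most $K$.

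All first and second derivatives of the braces are bounded. Implicit differentiation and (5) give the following facts.

- The solution is $K$-Lipschitz in $\zeta$ and in $y$.
- With $\partial_j=\partial/\partial y_j$, we have $|\partial_j\tau|\le K\sqrt h$.
- All first and second derivatives of $\tau$ are bounded by $n^K$, and $|\tau|\le n^K+K|\zeta|$.

Put $F_i(s,y)=E_\zeta u_i$. Call $(s,y)$ *regular* if $\max_i|F_i(s,y)|\le\rho/2$. Define

$$\mathcal G(s,y)=\{\zeta:\tau\in\mathcal U,\ \max_j|\lambda_j|<\rho\}.$$

On this set $Q$ acts as the identity in (6). Each $u_i$ and $\lambda_j$ is $K\sqrt h$-Lipschitz in $\zeta$. Gaussian concentration therefore gives

$$P_\zeta\{\mathcal G(s,y)^c\}\le\varepsilon\quad\text{at every regular }(s,y).\tag{7}$$

**Step 2: the value at $y=\boldsymbol\pi$.** For $s>0$, put $\vartheta=s\,\tau(e^{\mathrm i\omega}\zeta,s,\boldsymbol\pi)$ and $t=se^{\mathrm i\omega}$. Suppose $\zeta\in\mathcal G(s,\boldsymbol\pi)$. Since $s\ell(\lambda,r)=\ell(\lambda/s,sr)$, equation (6) near $(s,\omega=0)$ becomes

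$$\sum_jx_j\,\ell\{\lambda_j/t,\ \pi(\eta_j+x_j^\top\vartheta)-\pi_j\}=t\zeta.$$

By the implicit function theorem, $\vartheta$ is locally holomorphic in $t$. The Cauchy–Riemann equations give

$$\partial_sf(\vartheta)=(\mathrm is)^{-1}\partial_\omega f(\vartheta)\quad\text{at }\omega=0.$$

Both sides are defined for every $\zeta$ and are bounded by $n^K(1+|\zeta|)$, since the factor $s$ in $\vartheta$ cancels $s^{-1}$. The right side has mean zero by rotation invariance. By (7) and Cauchy–Schwarz,

$$\Big|\frac d{ds}E_\zeta f\{s\,\tau(\zeta,s,\boldsymbol\pi)\}\Big|\le\varepsilon\quad\text{if }(s,\boldsymbol\pi)\text{ is regular}.\tag{8}$$

At $s=0$ the solution is odd in $\zeta$, so $F_i(0,\boldsymbol\pi)=0$. If regularity holds on $[0,s]$, then (8) with $f(\tau)=x_i^\top\tau$ gives $|F_i(s,\boldsymbol\pi)|\le\varepsilon<\rho/2$. By continuity, regularity holds on all of $[0,1]$. Hence

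$$|E_\zeta f\{\tau(\zeta,1,\boldsymbol\pi)\}-f(0)|\le\varepsilon.\tag{9}$$

From now on $s=1$, and we omit it.

**Step 3: separate affinity.** Fix $j$. Let $\mathsf D=\sum_kx_{jk}\,\partial/\partial\zeta_k$ be the Wirtinger derivative along $x_j$, so that $\mathsf D\lambda_l=0$ for all $l$. Put $b=\{1-(Q\lambda_j)r_j\}^{-1}$.

On $\mathcal G(y)$, let $\mathsf J$ be the complex Jacobian of (6) in $\tau$. Differentiating (6) gives $\mathsf J\,\mathsf D\tau=x_j$ and $\mathsf J\,\partial_j\tau=b\,x_j$. Thus $\partial_j\tau=b\,\mathsf D\tau$. Writing $f$ for $f(\tau)$, we obtain

$$\partial_jf=b\,\mathsf Df,\qquad(\partial_j-b\mathsf D)r_j=-1,\qquad\partial_jb=b\,\mathsf Db-\lambda_jb^2.$$

Consequently, on $\mathcal G(y)$,

$$\partial_j^2f=(b\,\mathsf Db-\lambda_jb^2)\,\mathsf Df+b\,\mathsf D(b\,\mathsf Df)=(\mathsf D-\lambda_j)(b^2\,\mathsf Df).$$

The last expression is defined for every $\zeta$. It has mean zero by Gaussian integration by parts, because $\mathsf De^{-|\zeta|^2}=-\lambda_je^{-|\zeta|^2}$. Both it and $\partial_j^2f$ are bounded everywhere by $n^K(1+|\zeta|)$. By (7),

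$$|\partial_j^2E_\zeta f\{\tau(\zeta,y)\}|\le\varepsilon\quad\text{at every regular }y.\tag{10}$$

**Step 4: the data are regular.** Put $y(t)=\boldsymbol\pi+t(A-\boldsymbol\pi)$ for $t\in[0,1]$. Let $\mathcal L_j(y)$ be the segment of points of $[0,1]^m$ that agree with $y$ outside coordinate $j$. For a smooth real $H$, conditioning on all responses except $A_j$ gives

$$\frac d{dt}EH\{y(t)\}=\sum_j\pi_j(1-\pi_j)\,E\int_{\pi_j-t\pi_j}^{\pi_j+t(1-\pi_j)}\partial_j^2H\,dy_j,\tag{11}$$

where the $j$th integral runs along $\mathcal L_j\{y(t)\}$.

Let $f_1,\dots,f_{4N}$ be the functions $\pm\operatorname{Re}F_i$ and $\pm\operatorname{Im}F_i$. Step 1 gives $|\nabla f_k|^2\le Kh$ and $|\partial_jf_k|\le Kh$. For a constant $a\in(0,1]$ to be chosen, put

$$\nu=a/h,\qquad\Phi=\sum_ke^{\nu f_k},\qquad\Phi_0=e^{\nu\rho/8}.$$

Let $\chi$ be smooth, concave and nondecreasing, equal to the identity on $[0,\Phi_0]$ and constant on $[2\Phi_0,\infty)$. For $H=\chi(\Phi)$,

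$$\partial_j^2H\le\chi'(\Phi)\sum_ke^{\nu f_k}\{\nu^2(\partial_jf_k)^2+\nu|\partial_j^2f_k|\}.$$

We claim that, with $K$ independent of $a$,

$$\sum_j\sup_{\mathcal L_j(y)}(\partial_j^2H)_+\le K(\nu^2h+1)H(y).\tag{12}$$

The left side vanishes unless $\Phi\le2\Phi_0$ somewhere on one of the segments, so assume this. Along any such segment, each $e^{\nu f_k}$ changes by at most a factor $K$. Hence $\Phi\le K\Phi_0$ on all the segments through $y$. There $\max_kf_k\le\rho/8+Kh/a\le\rho/4$, provided $h_0$ is small given $a$. So all their points are regular.

By (10), on $\mathcal L_j(y)$ we have $|\partial_j^2f_k|\le\varepsilon$ and $|\partial_jf_k-\partial_jf_k(y)|\le\varepsilon$. The left side of (12) is thus at most $K\Phi(y)(\nu^2h+n\nu^2\varepsilon^2+n\nu\varepsilon)$. Also $\Phi(y)\le KH(y)$, because $\Phi(y)\le K\Phi_0$. This proves (12).

By (9), $H(\boldsymbol\pi)\le Kn$. Combining (11) and (12) with the inequalities of Grönwall and Markov gives

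$$P[\Phi\{y(t)\}>\Phi_0]\le Kn\exp\{(Ka^2-a\rho/8)/h\}.$$

Fix $a$ small enough that this is at most $\varepsilon$. Then for each $t$, with probability at least $1-\varepsilon$, every point of every $\mathcal L_j\{y(t)\}$ is regular.

**Step 5: conclusion.** Take $\tau=\tau(\zeta,A)$. By Step 4 and (7), $\zeta\in\mathcal G(A)$ with probability at least $1-\varepsilon$. On this event $\beta+\tau$ solves (2) in the prescribed set, so it equals $\hat\theta$.

Let $F(y)=E_\zeta f\{\tau(\zeta,y)\}$. Apply (11) to its real and imaginary parts. By (10), Step 4 and the global bound $n^K$ on second derivatives, $|EF(A)-F(\boldsymbol\pi)|\le\varepsilon$. With (9), this proves the bias bound.

Gaussian concentration gives $\|f(\tau)-F(A)\|_4\le K$. On the event of Step 4, flipping $A_j$ changes $F(A)$ by at most $|\partial_jF(A)|+\varepsilon$, and the squares of these changes sum to at most $K$. Off that event they sum to at most $Kn$. The Efron–Stein moment inequality gives $\|F(A)-EF(A)\|_4\le K$. ∎

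### S2. Proof of Theorem 1

By symmetry and scaling, take $a$ supported on $I_2$ with $|a|=1$. Put $w_i^\circ=\delta_iB_i(Z_i;\beta)$. We first compare $\hat w_i$ with $w_i^\circ$, and then compare $w_i^\circ$ with one.

**The design.** Given their covariates, two subjects form an informative pair with probability at least $M^{-2}\{1-\exp(-e^{-M}/M)\}$. Thus $E\Gamma\succeq cn\Sigma$. Assumption 2 gives $\tilde X^\top\Sigma^{-1}\tilde X\le M^2p$. By the matrix Chernoff inequality, the event

$$\mathcal E_1=\Big\{\Gamma\succeq cn\Sigma,\ \sum_{i\le n}\tilde X_i\tilde X_i^\top\preceq2n\Sigma\Big\}$$

fails with probability at most $2pe^{-cn/p}$.

On $\mathcal E_1$, the vectors $\Gamma^{-1/2}D_j$, followed by $x_k=\Gamma^{-1/2}\tilde X_k$ for $k\in I_2$, satisfy (5) with $h=Kp/n$. Condition on $\mathcal S$, on which pairs are informative, and on the censoring times in $I_2$. By (1), Proposition 1 applies with parameter $\Gamma^{1/2}\beta$ and estimate $\Gamma^{1/2}\hat\theta$.

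**The error from $\hat\theta$.** Regard $B_i(Z_i;\cdot)$ as a function of the linear predictors $\tilde X_k^\top\beta+u_k$, with $\max_k|u_k|\le3\rho$. Every sum in (3) has real part at least $cn$, so every factor is $1+O(1/n)$. Hence $B_i$ is holomorphic, its second derivatives are bounded, and

$$|B_i|\le K,\qquad|\partial B_i/\partial u_i|\le K,\qquad|\partial B_i/\partial u_k|\le K/n\quad(k\ne i).$$

Take $K_0$ larger than this bound on $|B_i|$. The gradient of $\sum_ia_i\delta_iB_i$ has norm at most $K$. Substituting $u_k=Q(x_k^\top\tau)$ therefore gives a test function $f$ with $f(0)=\sum_ia_iw_i^\circ$.

On the event in Proposition 1, $\sum_ia_i\hat w_i=\operatorname{Re}f(\tau)$. Both quantities are always bounded by $K\sqrt n$. So on $\mathcal E_1$, the sum $\sum_ia_i(\hat w_i-w_i^\circ)$ has conditional mean at most $\varepsilon$ in absolute value and conditional fourth moment at most $K$.

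**The error from the baseline hazard.** Now condition on $\mathcal S$ only. Put $\kappa_k=e^{\tilde X_k^\top\beta}$. The number of observed censorings in $I_2\setminus\{i\}$ has compensator increment $\sum_{k\in\mathcal R_i(t)}\kappa_k\,d\Lambda_0(t)$. It follows from (3) that

$$B_i(t+;\beta)\exp\Big[-\kappa_i\int_0^t1\{|\mathcal R_i(u)|\ge r_0n\}\,d\Lambda_0(u)\Big]$$

is a bounded martingale with mean one.

Let $\mathcal E_2$ be the event that at least $r_0n+1$ subjects of $I_2$ have $Z_k=L$. Since $P(Z=L)\ge8r_0$, we have $P(\mathcal E_2^c)\le Ke^{-cn}$. On $\mathcal E_2$ the indicator above equals one throughout $[0,L]$. Moreover, $B_i(Y_i;\beta)$ is conditionally independent of $C_i$, and $E(\delta_i\mid\mathcal S)=e^{-\kappa_i\Lambda_0(Y_i)}$. Hence

$$|E(w_i^\circ\mid\mathcal S)-1|\le KP(\mathcal E_2^c\mid\mathcal S).$$

Redrawing one censoring time $C_l$ changes $w_l^\circ$ by at most $K$. For $i\ne l$, it affects the factor of subject $l$ in (3) and changes every other retained factor by $O(n^{-2})$. Observed censoring times are almost surely distinct, so at most two other factors cross the risk-set cutoff. Thus $w_i^\circ$ changes by at most $K/n$.

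The sum $\sum_ia_iw_i^\circ$ therefore changes by at most $K(|a_l|+n^{-1/2})$. By the Efron–Stein moment inequality, its conditional fourth central moment is at most $K$.

The theorem follows by taking $\xi$ to be the sum over the two halves of $Kn^2\{\varepsilon+P(\mathcal E_1^c\cup\mathcal E_2^c\mid\mathcal S)\}$. ∎

### S3. Proof of Theorem 2

Write $\mu=\mu^L(v)$. Note that $\hat w_iZ_i=\hat w_iY_i$.

**(a)** Put $a_i=\alpha_i(Y_i-\mu)$. The denominator of (4) is $1+\Delta(\alpha)$. Separating the cases $|\Delta(\alpha)|\le1/2$ and $|\Delta(\alpha)|>1/2$ gives

$$|\hat\mu^L(v)-\mu|\le2\Big|\sum_ia_i\Big|+2|\Delta(a)|+2L|\Delta(\alpha)|.$$

The first term has second moment at most $KE(b_n^2+s_n^2)$. By Theorem 1, the others have second moments at most $KEs_n^2+KE\xi$. For small $c_1$, we have $E\xi\le K/n\le Ks_n^2$.

**(b)** Let $\mathcal F$ be generated by the $V_i$, the forest randomness and the partition. Put $s_g^2=\sum_{i\in g}\alpha_i^2$. Two given subjects share a group with probability at most $2/G$, so

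$$E\Big(\sum_gs_g^4\Bigm|\alpha\Big)\le s_n^2\max_i\alpha_i^2+\frac{2s_n^4}G,\qquad E\Big\{\sum_g\Big(\sum_{i\in g}\alpha_i\Big)^2\Bigm|\alpha\Big\}\le s_n^2+\frac2G.\tag{13}$$

Also $s_n\le\max_i\alpha_i/s_n=o_P(1)$.

Given $\mathcal F$, the sums $\Psi_g=\sum_{i\in g}\alpha_i\hat w_i(Y_i-\mu)$ are independent. Write $\Psi_g=\Psi_g^\circ+m_g+\Delta_g$, where

$$\Psi_g^\circ=\sum_{i\in g}\alpha_i\{Y_i-\mu^L(V_i)\},\qquad m_g=\sum_{i\in g}\alpha_i\{\mu^L(V_i)-\mu\},\qquad\Delta_g=\sum_{i\in g}a_i(\hat w_i-1).$$

For small $c_1$, Theorem 1 applies in each group with $E\xi_g\le Kn^{-4}$. So $\sum_gE(\xi_g\mid\mathcal F)\le1/n$ with probability tending to one. On that event,

$$|E(\Delta_g\mid\mathcal F)|\le\frac{Ks_g}n,\qquad E(\Delta_g^4\mid\mathcal F)\le Ks_g^4,\qquad|E(\Psi_g^\circ\Delta_g\mid\mathcal F)|\le\frac{Ks_g^2}{\sqrt n}.$$

The last bound uses $|\Psi_g^\circ|\le L\sqrt n\,s_g$.

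We have $\operatorname{Var}(\Psi_g^\circ\mid\mathcal F)\ge s_g^2/M$. Applying Cauchy–Schwarz to the covariance of $\Psi_g$ and $\Psi_g^\circ$ gives $\operatorname{Var}(\Psi_g\mid\mathcal F)\ge cs_g^2$ for large $n$. The conditional fourth central moment of $\Psi_g$ is at most $Ks_g^4$. Thus $\sigma_n^2=\sum_g\operatorname{Var}(\Psi_g\mid\mathcal F)$ lies between $cs_n^2$ and $Ks_n^2$. In addition,

$$\sum_g|E(\Psi_g\mid\mathcal F)|\le Mb_n+Ks_n\sqrt G/n=o_P(s_n).$$

By (13), $\sum_gs_g^4=o_P(s_n^4)$. Lyapunov's theorem and Chebyshev's inequality, applied conditionally, give

$$\sum_g\Psi_g/\sigma_n\to_dN(0,1),\qquad\sum_g\Psi_g^2/\sigma_n^2\to_P1.$$

The same moment bounds show that the denominator of (4) tends to one. The variance assumption and continuity give $\mu(L-\mu)\ge1/M$, so truncation is inactive with probability tending to one. Hence $\{\hat\mu^L(v)-\mu\}/\sigma_n\to_dN(0,1)$.

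Finally, replacing $\mu$ by $\hat\mu^L(v)$ changes the vector $(\Psi_g)$ in norm by at most

$$K|\hat\mu^L(v)-\mu|\Big\{\sum_g\Big(\sum_{i\in g}\alpha_i\Big)^2\Big\}^{1/2}.$$

This is $o_P(s_n)$ by (13). So $\hat\sigma_n/\sigma_n\to_P1$. ∎

### S4. Proof of Theorem 3

Let $O^*$ be an independent copy of $O$. A *tree function* is built from known bounded functions of $(V,Z,\delta)$ by finitely many sums, products and operations

$$g\mapsto E\{k(\,\cdot\,,O^*)g(O^*)\}.$$

Here $k$ is either a known bounded kernel in the variables $(V,Z,\delta)$ or the covariate kernel $\tilde X^\top\tilde X^*$. The formula of a tree function involves neither $p$ nor $P$.

**Lemma 1.** *For each tree function $g$ there is $K_g$ such that, for $n\ge K_g$, the mean $Eg(O)$ has an unbiased estimator with variance at most $K_g(1+p/n)^{K_g}/n$ throughout $\mathcal P_p$.*

*Proof.* Constants in this proof may depend on $g$ and on the order of the moment. Expanding the formula writes $Eg(O)$ as a finite sum of terms

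$$E\prod_tb_t(O_t)\prod_{\{t,t'\}}k_{tt'}(O_t,O_{t'}).$$

The products run over the nodes and edges of a tree, the $O_t$ are independent, and the $b_t$ are bounded. It suffices to treat one term.

A *unit* at node $t$ consists of one subject, together with an auxiliary subject for each covariate edge $e$ at $t$. On such an edge, replace the kernel by the observable

$$(X_t-X_{t,e})^\top(X_{t'}-X_{t',e}).$$

Each auxiliary subject appears once and linearly, so the expectation is unchanged. Give each node its own block of $N\ge cn$ disjoint units. Averaging the product over all choices of one unit per block gives an unbiased estimator.

For adjacent nodes $t$ and $t'$, define messages recursively from the leaves:

$$m_{t'\to t}(U)=\frac1N\sum_{U'\in\text{block }t'}k_{tt'}(U,U')\,g_{t'}(U'),\qquad g_{t'}=b_{t'}\prod_{t''\sim t',\ t''\ne t}m_{t''\to t'}.$$

The random function $g_{t'}$ is independent of block $t'$. Take $L^q$ norms over both the data and an independent argument. We claim that for $q\ge2$,

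$$\|m_{t'\to t}\|_q\le K(1+\sqrt{p/N})\,\|g_{t'}\|_q.\tag{14}$$

This is immediate for a bounded kernel. For a covariate kernel, the message is $D^\top W$, where $W=N^{-1}\sum D'g_{t'}(U')$ and $D,D'$ are covariate differences. Assumption 4 gives $\|D^\top W\|_q\le K\||W|\|_q$. Given $g_{t'}$, the mean of $W$ has norm at most $K\|g_{t'}\|_{L^2}$, because $\Sigma\preceq2MI$. Since $|D'|^2\le4Mp$, the Marcinkiewicz–Zygmund inequality in Hilbert space bounds the centered part in $L^q$ by $K\sqrt{p/N}\|g_{t'}\|_q$. This proves (14).

By induction and Hölder's inequality, every fixed moment of every message is at most $K(1+p/n)^K$. For each node $t$, the estimator is the average over block $t$ of $b_t\prod_{t'\sim t}m_{t'\to t}$, and this function is independent of block $t$. The expected variance given the other blocks is therefore at most $K(1+p/n)^K/N$. The Efron–Stein inequality, applied to the blocks, completes the proof. ∎

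Consider functions of $O$ that may depend on $P$ but are bounded uniformly over all the classes $\mathcal P_p$. Call one *approximable* if, for every $q<\infty$ and $\eta>0$, a single tree formula is within $\eta$ of it in $L^q(P)$ for all $p$ and all $P\in\mathcal P_p$.

Approximability is preserved by sums, by products (Hölder's inequality), and by integration against the bounded kernels above. By the Weierstrass theorem, it is also preserved by any function continuous on a fixed compact interval containing the range.

**Lemma 2.** *The function $\tilde X^\top\beta$ is approximable.*

*Proof.* Put $D=X-X^*$ and $s=1\{\delta=0,Z<Z^*\}-1\{\delta^*=0,Z^*<Z\}$. By antisymmetry,

$$S(\theta):=E[D\{s-|s|\tanh(D^\top\theta/2)\}]=2E[\tilde X\{s-|s|\tanh(D^\top\theta/2)\}].$$

Equation (1) gives $S(\beta)=0$. Also $|\beta|^2\le M\beta^\top\Sigma\beta\le M^3$.

On the ball $|\theta|\le2M^{3/2}+1$, the eigenvalues of

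$$-\nabla S(\theta)=\tfrac12E\{|s|\operatorname{sech}^2(D^\top\theta/2)DD^\top\}$$

lie in $[c,K]$. For the lower bound, recall that $E(|s|\mid X,X^*)\ge c$. For a unit vector $u$ and a large constant $t$, Assumptions 2 and 4 give

$$E[(u^\top D)^21\{|D^\top\theta|\le t\}]\ge2/M-KP(|D^\top\theta|>t)^{1/2}\ge1/M.$$

Hence there is a constant $\gamma>0$ with $|\theta+\gamma S(\theta)-\beta|\le(1-c)|\theta-\beta|$ on the ball.

Bernstein's weighted approximation theorem states that, for bounded continuous $f$ and any $a,\eta>0$, some polynomial $H$ satisfies $|f(u)-H(u)|\le\eta e^{au^2}$ on $\mathbb R$ (see Lubinsky, 2007). Apply it to $\tanh(u/2)$ with a small constant $a$. By Assumption 4, $\|\tanh(D^\top\theta/2)-H(D^\top\theta)\|_2\le K\eta$ on the ball.

Set $\theta_0=0$, $u_k(X)=\tilde X^\top\theta_k$, and

$$\theta_{k+1}=\theta_k+2\gamma E\big(\tilde X\,[s-|s|H\{u_k(X)-u_k(X^*)\}]\big).$$

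Expanding $H$ shows by induction that each $u_k$ is a tree function. We also have $|\theta_{k+1}-\beta|\le(1-c)|\theta_k-\beta|+K\eta$. For small $\eta$, the iterates stay in the ball and $|\theta_k-\beta|\le K\{(1-c)^k+\eta\}$. Assumption 4 gives $\|u_k-\tilde X^\top\beta\|_q\le K\sqrt q\,|\theta_k-\beta|$, which can be made uniformly small. ∎

*Proof of Theorem 3.* Let $\bar H(t)=P(Z\ge t)$, which lies in $[8r_0,1]$ for $t\le L$. Then $\bar H(Z)$ is a tree function, and $1/\bar H(Z)$ is approximable. Assumption 1 gives

$$E\left[\frac{1\{\delta^*=0,Z^*\le z\}\,e^{-\tilde X^{*\top}\beta}}{\bar H(Z^*)}\right]=\int_0^z\frac{P(Z^*>t)}{\bar H(t)}\,d\Lambda_0(t)=\Lambda_0(z).$$

By Lemma 2 and the closure properties, $\Lambda_0(Z)$ is approximable. So is the true weight $w=\delta\exp\{\Lambda_0(Z)e^{\tilde X^\top\beta}\}$.

We may assume $\epsilon<1$. Let $\mathcal N=\{|V-v|\le\epsilon/(2M)\}$, so that $P(\mathcal N)\ge c\epsilon^d$. The ratio

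$$E(1_{\mathcal N}wZ)/P(\mathcal N)=E(Y\mid\mathcal N)$$

is within $\epsilon/2$ of $\mu^L(v)$. Choose a tree function within $c\epsilon^{d+1}/2$ of $1_{\mathcal N}wZ$ in $L^1$. Estimate its mean by Lemma 1, divide by the empirical frequency of $\mathcal N$, and truncate to $[0,L]$. Return zero if that frequency vanishes.

The two approximations contribute at most $\epsilon$. Lemma 1 and Chebyshev's inequality for the denominator bound the remaining error as stated. Small $n$ is covered by enlarging $K_\epsilon$. ∎

### S5. Proof of Theorem 4

We combine moment matching (Lepski et al., 1999; Cai and Low, 2011) with a hidden direction in a Gaussian vector (Diakonikolas et al., 2017). The censoring times reveal part of that direction, so we compare the two hypotheses one observation at a time.

Put $q=p-d$. With an absolute constant $K_2$ fixed in (16), let

$$B^2=\max\{4,\ 64K_2n/q\},\qquad r^2=\frac{4K_2n}{qB^2}\le\frac1{16}.$$

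**Step 1: the two families.** Fix a unit vector $w\in\mathbb R^q$. Let $X=(V,\ zw+X_\perp)$, with three independent components:

- $V$ is uniform on $[0,1]^d$;
- $X_\perp$ is standard Gaussian on $w^\perp$;
- $z$ has density $\varphi_B$, the standard normal density $\varphi$ conditioned on $[-B,B]$.

Take $\beta=(0,w/B)$ and $\Lambda_0(t)=\min(2t/L,1)$. Let $P_J$ be the Legendre polynomial of degree $J$, so that $|P_J|\le1$ on $[-1,1]$. Define

$$g(z)=\frac{a\,P_J(z/B)\exp(e^{z/B})}{\varphi_B(z)},\qquad a=\frac{e^{-e}\varphi(B)}{4B}.$$

Then $|g|\le1/(4B)$. Under $P_w^\pm$, let $T\in\{L/2,L\}$ with $P(T=L\mid X)=\frac12\pm g(z)$.

To meet Assumption 2, condition $X_\perp$ on $|X_\perp|^2\le4q$. This changes the law of the sample by at most $ne^{-cq}$ in total variation and leaves the target unchanged. We may therefore ignore it in the calculations below.

For large $n$, the conditioned laws belong to $\mathcal P_p$. Indeed, $\Sigma\succeq I/12$, $|\tilde X|^2\le6p$, $|\tilde X^\top\beta|\le1$, and $\mu^L$ is constant. Assumption 4 holds because, by Anderson's inequality, conditioning a centered Gaussian on a symmetric convex set cannot increase its moment generating function.

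**Step 2: separation.** The targets do not depend on $w$. They differ by

$$L\,Eg(z)=LaB\int_{-1}^1P_J(u)\exp(e^u)\,du.$$

The $J$th derivative of $\exp(e^u)$ is $\sum_kk^Je^{ku}/k!$, which is positive. Rodrigues' formula gives, for each $k\ge1$,

$$\int_{-1}^1P_J(u)\exp(e^u)\,du=\frac1{2^JJ!}\int_{-1}^1(1-u^2)^J\frac{d^J}{du^J}\exp(e^u)\,du\ge\frac{k^J}{2^JJ!\,k!\,(J+1)}.$$

Take $k=\lceil J/\log(J+2)\rceil$. Then $k^J/J!\ge\{\log(J+2)\}^{-J}$ and $k!\le(J+2)e^J$. The targets thus differ by at least

$$e^{-B^2/2}\{K\log(J+2)\}^{-J}.\tag{15}$$

**Step 3: likelihood ratios.** Define a reference law $Q$ as follows. The feature $V$ is uniform, the other covariates are independent standard Gaussian, and $(Z,\delta)$ is generated with $\beta=0$ and $g=0$. Let $l_w^\pm$ be the density of one observation under $P_w^\pm$ with respect to $Q$.

With $u=z/B$, this density is $\varphi_B(z)/\varphi(z)$ times a conditional likelihood ratio. For a censored subject, that ratio is $\exp\{u-\Lambda_0(Z)(e^u-1)\}$. For an uncensored subject it is $\exp(1-e^u)\{1\pm2sg(z)\}$, where $s=1$ if $Z=L$ and $s=-1$ if $Z=L/2$.

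The ratio has conditional mean one and differs from one by at most $K(1+|z|)/B$. The normal mass of $[-B,B]$ is at least $1-B^{-2}$. So there is an absolute constant $K_2$ such that, for every $B\ge2$,

$$E_Q(l_w^\pm)^2\le\exp(K_2/B^2).\tag{16}$$

Set $s=0$ for censored subjects. Then

$$d_w:=l_w^+-l_w^-=4e\,s\,H(z),\qquad H(z)=\frac{aP_J(z/B)1\{|z|\le B\}}{\varphi(z)},$$

and $|H|\le1$. Let $H_k$ be the coefficients of $H$ in the orthonormal Hermite basis. Since $E_Qs^2=e^{-1}$, Mehler's formula gives

$$E_Q(d_wd_{w'})=16e\sum_kH_k^2(w^\top w')^k.\tag{17}$$

The Hermite generating function gives

$$F(t):=\sum_k\frac{H_kt^k}{\sqrt{k!}}=ae^{-t^2/2}\int_{-B}^BP_J(z/B)e^{tz}\,dz.$$

Because $P_J$ is orthogonal to all polynomials of lower degree, for complex $t$ we have

$$|F(t)|\le2aB\,e^{|t|^2/2+|t|B}\frac{(|t|B)^J}{J!}\le\tfrac12e^{|t|^2}\frac{(|t|B)^J}{J!}.$$

Let $\zeta$ be a scalar standard complex Gaussian. Since $r\le1/4$,

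$$\sum_kH_k^2r^k=E|F(\sqrt r\zeta)|^2\le\frac{(rB^2)^J}{4(J!)^2}\int_0^\infty x^Je^{-x/2}\,dx\le\Big(\frac{2erB^2}J\Big)^J.\tag{18}$$

**Step 4: changing one observation.** Draw $w$ uniformly from the sphere. Let $\Pi_i$ be the mixture law in which, given $w$, the first $i$ observations follow $P_w^+$ and the rest follow $P_w^-$.

Fix $i$, and let $\mathcal L_w$ be the likelihood ratio of the other $n-1$ observations. Let $w_1$ and $w_2$ be independent draws from the posterior of $w$ given those observations. By Cauchy–Schwarz,

$$\|\Pi_i-\Pi_{i-1}\|_1=E_{Q^n}\big|E_w\{\mathcal L_wd_w(O_i)\}\big|\le\big[E\{E_Q(d_{w_1}d_{w_2})\}\big]^{1/2}.\tag{19}$$

The outer expectation on the right is under the mixture law of the other observations and the two posterior draws.

By Bayes' rule, $(w_1,w_2)$ has the same law as $(w,w_2)$. If the other observations were instead drawn from $Q$, then $w_2$ would be independent of $w$, and the spherical cap bound would give $P(|w^\top w_2|>r)\le2e^{-qr^2/2}$. (The posterior may be defined arbitrarily where the mixture density vanishes.) Changing measure, and using Cauchy–Schwarz and (16), we get

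$$P(|w_1^\top w_2|>r)\le\big(2e^{K_2n/B^2-qr^2/2}\big)^{1/2}=\sqrt2\,e^{-K_2n/(2B^2)}.$$

Also $\sum_kH_k^2\le1$. Combining (17)–(19) and summing over $i$ yields

$$\|\Pi_n-\Pi_0\|_1\le Kn\left\{\Big(\frac{2erB^2}J\Big)^J+e^{-K_2n/(2B^2)}\right\}^{1/2}.\tag{20}$$

**Step 5: the choice of $J$.** Put $\kappa=\log(p\log n/n)$, so that $n/p=e^{-\kappa}\log n$ and $J\ge12\log n/\kappa$. Since $rB^2\le K\max\{n/p,\sqrt{n/p}\}$,

$$2erB^2/J\le K\kappa e^{-\kappa/2}\le e^{-\kappa/4}$$

when $K_1$ is large. The first term in the braces of (20) is then at most $n^{-3}$. The second is smaller than every power of $n$, because $B^2\le K\log n$. Hence $\|\Pi_n-\Pi_0\|_1\to0$, uniformly over the stated range of $p$.

By Le Cam's two-point inequality, $R(n,p)$ is at least a constant multiple of (15). Finally, $B^2\le K(1+e^{-\kappa}\log n)\le KJ$, so the factor $e^{-B^2/2}$ in (15) can be absorbed into $K^{-J}$. ∎
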